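\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\mb}{\mathbf}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\tP}{\mathtt{P}}
\newcommand{\tD}{\mathtt{D}}
\newcommand{\co}{^{\mathrm{c}}}

\begin{document}

\title{When Does a Union of Balls Cover an Intersection of Balls?\\ A Short Proof by Connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given two finite families of Euclidean balls, one may ask whether the union of the second covers the intersection of the first. A theorem of Runge reduces this question to finding the extreme distances from a point to a polyhedron, taken as the closure of an open polyhedron. We give a shorter proof of this theorem. The open polyhedron is covered by two open sets whose common part is exactly the uncovered region. If it meets both sets, then that region is nonempty by connectedness. The proof uses no surface measure, no family of concentric spheres and no assumption on the relative position of the balls. The same argument gives a covering criterion with a single polyhedron for the whole problem.
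\end{abstract}

\noindent Keywords: ball covering problem, quadratic programming, power of a point, connectedness.

\noindent MS classification: 90C26, 52C17.

\section{Introduction}

\subsection{Problem description}

Let $B_1,\dots,B_p$ be open balls and $\mb{B}_1,\dots,\mb{B}_q$ closed balls of $\mathbb{R}^n$, where $n,p,q\ge 1$. Their centers are $c_i,\mb{c}_j$ and their radii are $R_i,\mb{R}_j>0$. The question is whether $\cI=\bigcap_{i=1}^p B_i$ is contained in $\cU=\bigcup_{j=1}^q\mb{B}_j$. In terms of the powers
$$f_i(x)=\|x-c_i\|^2-R_i^2\quad\hbox{and}\quad g_j(x)=\|x-\mb{c}_j\|^2-\mb{R}_j^2\,,$$
the set $\cI$ is where all the $f_i$ are negative, and the complement $\cU\co$ is where all the $g_j$ are positive. Both sets are open.

Runge \cite{Runge} takes each $\mb{B}_j$ in turn as a reference ball $\mb{B}$ and attaches to it an open convex polyhedron $\tP$. His main result \cite[Theorem 2.1]{Runge}, which is Theorem \ref{main} below, has two parts. (A)~If the closure of $\tP$ has points strictly on both sides of the sphere $\mb{S}=\partial\mb{B}$, then $\cI\setminus\cU$ and $\cI\cap\cU$ have positive volume. (B)~If not, then $\cI\cap\mb{S}$ is covered by the union $\fU$ of the other closed balls.

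\subsection{Proposed proof}

The proof in \cite{Runge} takes place on the sphere. It starts from the identity $\mb{S}\cap\tP=\mb{S}\cap(\cI\setminus\fU)$ (Lemma 2.1 and Corollary 2.1 there). It goes on with two lists of equivalent conditions, involving surface measure and spheres of radius close to that of $\mb{S}$ (Lemma 2.2 and Proposition 2.1 there). Even when reduced to its essentials, this route to (A) has three steps. One finds a point of $\tP$ on $\mb{S}$, transfers it to $\cI\setminus\fU$, and pushes it off the sphere in both directions.

We replace these steps by one. When all its constraints are kept, $\tP$ is the set where $f_i<g_q<g_j$ for all $i$ and all $j<q$. At a point of $\tP$, either $g_q\le0$ and all the $f_i$ are negative, or $g_q>0$ and all the $g_j$ are positive. Thus
$$\tP\cap\mb{B}\subset\cI\qquad\hbox{and}\qquad\tP\setminus\mb{B}\subset\cU\co.$$
In case (A), the connected set $\tP$ is therefore covered by the open sets $\cI$ and $\cU\co$ and meets both, so these two sets overlap. The claim on $\cI\cap\cU$ is read off the first inclusion.

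\subsection{Outline}

Section \ref{Section2} contains the complete proof, including the case where some constraints are left out as in \cite{Runge}, and derives the covering test. Section \ref{Section3}, which the proof does not need, applies the same argument without a reference ball.

\subsection{Motivation}

In multivariate changepoint detection with a Gaussian cost, dynamic programming may discard a candidate changepoint once a set of the form $\cI\setminus\cU$ becomes empty \cite{Pishchagina,Runge}. The balls are dictated by the data. It is thus convenient to have an exact criterion that is easy to verify and valid for every configuration.

\subsection{Bibliographical review}

The use of differences of powers to pass from balls to polyhedra is classical; see Aurenhammer \cite{Aurenhammer} and Edelsbrunner \cite{Edelsbrunner}. The polyhedron $\tP$, Theorem \ref{main} and the test of Corollary \ref{test} are due to Runge \cite{Runge}.

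The closest earlier result is by Petkovi\'c, Pokrajac and Latecki \cite[Lemma 1]{Petkovic}, who study coverings of a sphere by caps. They show that a nonempty open polyhedron meets a sphere exactly when its closure has points strictly on both sides. This is the first of the three steps above. Two elementary devices of their proof, also present in \cite{Runge}, remain in ours: the passage from the closure to the open polyhedron in (A), and the radial displacement in (B). Our contribution is the proof of (A) by a cover with two open sets, which we have not seen elsewhere.

For a single covering ball, and intersecting balls of equal radii, Costandin expresses the largest distance from a point to the intersection through the position of polyhedra of the same kind relative to that intersection (see the results recalled in \cite[Section 1]{Costandin}). The case $q=1$ of Section \ref{Section3} is close to these results.

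\section{Reduction to quadratic programming}
\label{Section2}

We define the polyhedron, cover it by two open sets, and deduce the theorem.

\subsection{Linear constraints}

Take $\mb{B}=\mb{B}_q$ as the reference ball. Write $\mb{c}$, $\mb{R}$, $\mb{S}$ and $g$ for its center, radius, sphere and power, and put $\fU=\bigcup_{j<q}\mb{B}_j$. Let $\tP$ be the set of points $x$ such that
\begin{equation}
\label{constraints}
f_i(x)<g(x)\quad(1\le i\le p)\,,\qquad g(x)<g_j(x)\quad(1\le j<q)\,,
\end{equation}
and let $\Pi$ be its closure. The differences $f_i-g$ and $g_j-g$, called $h_i$ and $\mb{h}_j$ in \cite{Runge}, are affine. Hence $\tP$ is open and convex.

In \cite{Runge}, the constraint of $B_i$ is left out when $\mb{B}\subset B_i$, and that of $\mb{B}_j$ is left out when $\mb{B}\cap\mb{B}_j=\emptyset$. We allow each such constraint to be kept or left out at will. Accordingly we write $\cU=\cK\cup\cL$, where $\cL$ is the union of the balls $\mb{B}_j$ left out and $\cK$ is the union of the others, $\mb{B}$ included. If every constraint is kept, then $\cK=\cU$ and $\cL=\emptyset$.

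\subsection{Link between the polyhedron and the balls}

\begin{lemma}
\label{cover}
$\tP\cap\mb{B}\subset\cI\setminus\cL$ and $\tP\setminus\mb{B}\subset\cK\co$.
\end{lemma}

\begin{proof}
Let $x\in\tP$. If $x\in\mb{B}$, then $f_i(x)<g(x)\le0$ for each $B_i$ kept. As a point of $\mb{B}$, $x$ also lies in each $B_i$ left out, and outside $\cL$. If $x\notin\mb{B}$, then $g_j(x)>g(x)>0$ for each $\mb{B}_j$ kept with $j<q$, so $x\notin\cK$.
\end{proof}

\subsection{Quadratic programming decision}

The two quadratic programs attached to $\mb{B}$ have the values
$$m=\inf_{x\in\Pi}\|x-\mb{c}\|^2\qquad\hbox{and}\qquad M=\sup_{x\in\Pi}\|x-\mb{c}\|^2\,,$$
written $\|x^*_{min}-\mb{c}\|^2$ and $\|x^*_{max}-\mb{c}\|^2$ in \cite{Runge}. We have $M=+\infty$ if $\Pi$ is unbounded, and $m=+\infty$, $M=-\infty$ if $\Pi$ is empty. Lebesgue measure is denoted by $V_n$. Exactly one of the following two cases occurs.

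\begin{theorem}[Runge]~\\
\label{main}
(A) If some $x^-,x^+\in\Pi$ satisfy $\|x^--\mb{c}\|^2<\mb{R}^2<\|x^+-\mb{c}\|^2$, then $\cI\setminus\cU\ne\emptyset$, $V_n(\cI\setminus\cU)>0$ and $V_n(\cI\cap\cU)>0$.\\
(B) If $\mb{R}^2\le m$ or $M\le\mb{R}^2$, then $\cI\cap(\mb{S}\setminus\fU)=\emptyset$.
\end{theorem}

\begin{proof}
(A) The inequalities are strict and $\Pi=\overline{\tP}$, so we may take $x^-,x^+$ in $\tP$. By Lemma \ref{cover}, the open sets $\cI\setminus\cL$ and $\cK\co$ cover $\tP$, the first contains $x^-$, and the second contains $x^+$. Since $\tP$ is convex, hence connected, their intersection $\cI\setminus\cU$ is nonempty. The subset $\cI\cap\operatorname{int}\mb{B}$ of $\cI\cap\cU$ is nonempty too, as it contains $x^-$. Both $\cI\setminus\cU$ and $\cI\cap\operatorname{int}\mb{B}$ are open, so they have positive volume.

(B) Suppose that $z\in\cI\cap(\mb{S}\setminus\fU)$. Then $f_i(z)<0=g(z)<g_j(z)$ for all $i$ and all $j<q$, so $z\in\tP$. Being open, $\tP$ contains $\mb{c}+t(z-\mb{c})$ for all $t$ near $1$. Hence $m<\mb{R}^2<M$, contrary to the hypothesis.
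\end{proof}

\begin{remark}
If $\tP\ne\emptyset$, then $\Pi$ is obtained by making the inequalities (\ref{constraints}) weak. If $\tP=\emptyset$, the weak system may still have solutions, and (A) would be false with these in place of $\Pi$. In the plane, take $p=1$, $q=2$ and
$$g=x_1^2+x_2^2-1\,,\qquad f_1=g-2x_1\,,\qquad g_1=g-4x_1\,.$$
The weak system defines the line $x_1=0$, which crosses $\mb{S}$, yet $2f_1=g+g_1$ gives $\cI\subset\cU$. The definition $\Pi=\overline{\tP}$ of \cite{Runge} must therefore be taken literally.
\end{remark}

For completeness we derive the covering test of \cite[Algorithm 2]{Runge} from the theorem. Part (B) says nothing about points lying on two of the spheres $\partial\mb{B}_j$, and a projection lets us avoid them (compare \cite[Theorem 7]{Petkovic}).

\begin{corollary}
\label{test}
Assume, as in \cite{Runge}, that none of the balls $\mb{B}_j$ contains another, and let $\hat{x}\in\cI$. Then $\cI\subset\cU$ if and only if $\hat{x}\in\cU$ and case (B) occurs for all $q$ choices of the reference ball.
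\end{corollary}

\begin{proof}
Necessity follows from (A). Conversely, suppose that $\hat{x}\in\cU$ and $\cI\not\subset\cU$. The open convex set $\cI$ then contains a point $b\in\partial\cU$. Take $y\notin\cU$ and let $z$ be a point of $\cU$ nearest to $y$. Since $\|z-b\|\le2\|y-b\|$, we can choose $y$ so close to $b$ that $z\in\cI$. If $z\in\mb{B}_j$, then $z$ is the projection of $y$ on $\mb{B}_j$, so $\mb{c}_j=z+\mb{R}_j(z-y)/\|z-y\|$. Any two such balls are nested. Hence $z$ belongs to exactly one $\mb{B}_j$, and lies on its sphere. Case (B) cannot occur for this reference ball.
\end{proof}

\section{Simplifications}
\label{Section3}

\subsection{A single polyhedron}

The connectedness argument does not need a reference ball. Consider the open convex polyhedron
$$\tD=\{x\in\mathbb{R}^n\,:\,f_i(x)<g_j(x)\ \hbox{ for all }1\le i\le p,\ 1\le j\le q\}\,.$$

\begin{theorem}
\label{single}
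$\cI\not\subset\cU$ if and only if $\tD$ meets both $\cI$ and $\cU\co$.
\end{theorem}

\begin{proof}
A point of $\cI\setminus\cU$ satisfies $f_i<0<g_j$ for all $i,j$, so it lies in $\tD$, in $\cI$ and in $\cU\co$. Conversely, a point of $\cU\setminus\cI$ satisfies $g_j\le0\le f_i$ for some $i,j$, so it is not in $\tD$. The open sets $\cI$ and $\cU\co$ thus cover the connected set $\tD$. If both meet it, they meet each other.
\end{proof}

\subsection{Convex reduction}

Runge \cite[Proposition 3.1 and Theorem 3.2]{Runge} shows that $\Pi$ is empty or unbounded when there are few balls, or when their centers are suitably separated. His argument, applied to $\tD$, leaves one convex feasibility problem for the whole decision.

\begin{corollary}
Suppose that some $d\ne0$ satisfies $(c_i-\mb{c}_j)^Td\ge0$ for all $i,j$. Then $\cI\subset\cU$ if and only if the convex set $\tD\cap\cI$ is empty. Such a $d$ exists whenever $p+q\le n+1$.
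\end{corollary}

\begin{proof}
The affine function $f_i-g_j$ has gradient $-2(c_i-\mb{c}_j)$, so it does not increase in the direction $d$. If $\tD$ is nonempty, it therefore contains a ray and meets $\cU\co$. Theorem \ref{single} gives the equivalence. If $p+q\le n+1$, the $p+q-1$ vectors $c_i-\mb{c}_q$ and $\mb{c}_q-\mb{c}_j$ $(j<q)$ either fail to span $\mathbb{R}^n$ or form a basis. Choose $d\ne0$ whose scalar products with them all equal $0$ in the first case, and all equal $1$ in the second.
\end{proof}

\section*{Conclusion}

Runge's theorem follows from a comparison of signs and the connectedness of a convex set. The uncovered region is reached directly, as the overlap of two open sets, without constructing a point on the reference sphere. The same argument characterizes the covering by one polyhedron, and by one convex feasibility problem when a hyperplane weakly separates the two families of centers.

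\begin{thebibliography}{9}

\bibitem{Aurenhammer}
F.~Aurenhammer, \emph{Power diagrams: properties, algorithms and applications}, SIAM J. Comput., 16 (1987), pp.~78--96.

\bibitem{Costandin}
M.~Costandin, \emph{On maximizing the distance to a given point over an intersection of balls II}, arXiv:2307.13015, 2023.

\bibitem{Edelsbrunner}
H.~Edelsbrunner, \emph{The union of balls and its dual shape}, Discrete Comput. Geom., 13 (1995), pp.~415--440.

\bibitem{Petkovic}
M.~D. Petkovi\'c, D.~Pokrajac and L.~J. Latecki, \emph{Spherical coverage verification}, arXiv:1109.2361, 2011.

\bibitem{Pishchagina}
L.~Pishchagina, G.~Rigaill and V.~Runge, \emph{Geometric-based pruning rules for change point detection in multiple independent time series}, arXiv:2306.09555, 2023.

\bibitem{Runge}
V.~Runge, \emph{Is a finite intersection of balls covered by a finite union of balls in Euclidean spaces?}, arXiv:1804.06699, 2018. Statement numbers and comparisons refer to the arXiv text.

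\end{thebibliography}

\end{document}
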